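# The Price of Freshness in Semi-Synchronous Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-synchronous Personalized Federated Learning (PFL) lets at most $A$ of $n$ user equipments (UEs) upload in each round, and relies on a scheduler to keep every UE fresh. Existing analyses bound particular algorithms from above, so they cannot tell what freshness costs. We determine this cost over all algorithms and schedulers, up to a factor $O(\log n)$. Our setting has $L$-smooth non-convex losses with initial gap $\Delta$, exact local derivatives, no bound on the dimension or the data heterogeneity, and a sufficiently small target $\epsilon$ for the squared gradient norm. The optimal number of rounds is of order
$$\frac{L\Delta}{\epsilon}\Big(1+\frac{n}{A\sqrt{1+\min\{s,n\}}}\Big).$$
If every UE must upload once in any $S$ rounds, then $s=AS-n$. If the mean staleness may exceed that of round robin by $\nu$, and $A\le\sqrt n$ divides $n$, then $s=\min\{n\nu,\sqrt{nA\nu}\}$. For $A\le\sqrt n$, the freshest schedules therefore need nearly $\sqrt n$ times as many rounds as unconstrained ones. The same loss applies to periodic schedules of fixed period and to pseudorandom schedules of fixed seed length.

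## I. Introduction

Federated Learning (FL) trains a model on data that remain at the UEs. In PFL, the server learns an initial model that each UE adapts with a local gradient step [2]. Over a wireless uplink only a few UEs can be heard in each round, so the scheduler is part of the learning algorithm.

You *et al.* [1] formulate this design problem for a semi-synchronous system. Their server collects $A$ updates per round, and each UE must contribute once in any $S$ rounds. Their convergence bound grows with $S$, and their greedy policy serves the UEs periodically. Age-based scheduling [3] likewise treats staleness as a quantity to reduce. These works leave open how quickly the best algorithm and the best scheduler can train under a given freshness requirement.

Several neighboring questions have been studied. Convergence guarantees are available for cyclic and periodic participation [4], [5], and for variance reduction with shuffling [6]. With unconstrained sampling, recursive gradient estimators need $O(n+\sqrt n\,L\Delta/\epsilon)$ gradient evaluations [7], [8]. Peng *et al.* [9] recently proved this optimal for individually smooth losses. Patel *et al.* [10] give lower bounds for full and randomly sampled participation. Woodworth and Srebro [11] separate deterministic from randomized algorithms on convex finite sums.

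These lower bounds do not detect a staleness constraint. Even for shuffled access, the survey [12] lists no lower bound that covers all algorithms. There are two obstacles. First, the order of the UEs can be random, secret and slowly changing, whereas the losses are fixed in advance. Second, a sharp answer must measure the value of a small amount of scheduling freedom.

We overcome both by constructing losses that learn the schedule. Progress on these losses forces the model to record which UEs contributed. The record predicts who will be scheduled next, and the next useful gradients are placed at other UEs. Write
$$T=\frac{L\Delta}{\epsilon},\qquad \Phi(s)=T\Big(1+\frac{n}{A\sqrt{1+\min\{s,n\}}}\Big). \tag{1}$$
The following results hold in the dimension-free, exact-derivative model of Section III, for every fixed adaptation step $\alpha\in[0,1/L]$.

- **Maximum staleness.** For $T\ge Cn\log n$, the optimal number of rounds under threshold $S$ is $\Phi(AS-n)$, up to a factor $O(\log n)$.
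- **Mean staleness.** Suppose $T\ge Cn^2\log n$ and $A\le\sqrt n$ divides $n$. With excess mean staleness $\nu$, the optimum is $\Phi(\min\{n\nu,\sqrt{nA\nu}\})$, up to the same factor.
- **Periodic and pseudorandom policies.** A scheduler that chooses among $2^B$ fixed schedules needs $\Omega(nT/(A\log n))$ rounds once $T\ge C(B+1)\log n$. Up to the logarithm, this is the cost of collecting every UE's gradient before each step.

The lower bounds allow randomization, local steps, Hessians, unlimited messages and a scheduler that knows the losses. The matching policies assume that a scheduled UE can compute on the current model within its round.

We use several existing tools: chains and random rotations [11], [13], weighted majority [14], sorting networks [15], the estimator of [7], [8], and systolic priority queues [16]. The idea that an iterate can encode the samples that produced it appears in generalization lower bounds such as [17].

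Section II reviews the learning mechanism, and Section III formulates the problem. Section IV proves the lower bounds. Section V gives the matching policies, and Section VI concludes.

## II. Personalized Federated Learning Mechanism

### A. Review: Personalized Federated Learning

UE $i\in\{1,\dots,n\}$ holds a loss $f_i:\mathbb R^d\to\mathbb R$. As in [1], [2], the objective is
$$F(w)=\frac1n\sum_{i=1}^nF_i(w),\qquad F_i(w)=f_i\big(w-\alpha\nabla f_i(w)\big).$$
Ordinary FL is the case $\alpha=0$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Assumption 1.** The step $\alpha\in[0,1/L]$ is fixed. Each $f_i$ is twice continuously differentiable, each $f_i$ and $F_i$ is $L$-smooth, and $F(0)-\inf F\le\Delta$.

**Definition 1.** A random point $\hat w$ is an $\epsilon$-approximate first-order stationary point ($\epsilon$-FOSP) if $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon$.

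Throughout, $n\ge8$ and $1\le A\le n$. The letters $c,C$ denote positive absolute constants whose values may change between occurrences.

### B. Review: Recursive Gradient Estimation

Our policies run the following method from [7], [8].

**Algorithm 1** (integer parameter $\ell\ge1$). Start at $0$ and run $\lceil 8T/\ell\rceil$ frames. A frame that starts at $w_0$ proceeds as follows.

1. Collect $v_0=\nabla F(w_0)$ from all UEs, and set $w_1=w_0-v_0/(2L)$.
2. For $t=1,\dots,\ell-1$, draw a batch $I_t$ of $\ell$ independent uniform UEs, and set
$$v_t=v_{t-1}+\frac1\ell\sum_{i\in I_t}\big(\nabla F_i(w_t)-\nabla F_i(w_{t-1})\big),\qquad w_{t+1}=w_t-\frac{v_t}{2L}.$$
3. Start the next frame at $w_\ell$.

The output $\hat w$ is uniform among the points $w_0,\dots,w_{\ell-1}$ of all frames.

**Lemma 1.** *Algorithm 1 satisfies $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon/2$.*

*Proof.* Within a frame, $e_t=v_t-\nabla F(w_t)$ is a martingale, and smoothness gives $\mathbb E\|e_t\|^2\le\frac1{4\ell}\sum_{t'<t}\mathbb E\|v_{t'}\|^2$. Smoothness also gives
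$$F(w_{t+1})\le F(w_t)-\frac{\|\nabla F(w_t)\|^2}{4L}-\frac{\|v_t\|^2}{8L}+\frac{\|e_t\|^2}{4L}.$$
The last two terms have nonpositive expected sum over a frame. Hence the expected squared gradient norms of the at least $8T$ candidate outputs sum to at most $4L\Delta$. ∎

## III. System Model and Problem Formulation

### A. Communication Model

A *schedule* of length $K$ is a sequence $\Pi=(\mathcal A_1,\dots,\mathcal A_K)$ of sets of at most $A$ UEs.

In each round, every UE $i$ may make $Q$ adaptive queries. A query returns $f_i$, $\nabla f_i$ and $\nabla^2f_i$ at any chosen point. The UE may use its own history, all earlier uploads, the schedule and shared randomness. The UEs in $\mathcal A_k$ then upload arbitrary messages. After the last round, the server computes its output from the uploads, the schedule and the shared randomness. As in [1], the downlink is free.

The schedule may be chosen at random and with full knowledge of the losses. This covers adaptive and update-aware policies. Algorithms that compute on stale models, such as PerFedS$^2$ [1] with exact derivatives, are also covered.

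Treat round $0$ as a participation of every UE. The *staleness* $\tau_k^i$ is $k$ minus the last round, up to and including $k$, in which UE $i$ participated. We consider two constraints:
$$\tau_k^i\le S-1\quad\text{for all } i \text{ and } k\le K, \tag{C1}$$
$$\frac1{nK}\sum_{k=1}^K\sum_{i=1}^n\tau_k^i\le\frac{n/A-1}{2}+\nu. \tag{C2}$$
In (C1), $S\ge n/A$ is an integer. This is the participation requirement of [1]. In (C2), $A$ divides $n$ and $\nu\ge0$. Round robin satisfies (C2) with $\nu=0$, and by (3) below no schedule does better as $K\to\infty$.

### B. Illustrative Example

Let $n=4$ and $A=2$. If $S=2$, any two consecutive rounds contain each UE exactly once, so the first round determines all later rounds. If $S=3$, three rounds offer six upload slots. Four satisfy (C1), and two remain for random sampling. In general there are $AS-n$ spare slots per $S$ rounds.

A scheduler can also use this freedom to let the order drift. To measure both uses, let the *gaps* of UE $i$ be the intervals between consecutive elements of $\{0,K+1\}\cup\{k:i\in\mathcal A_k\}$. We write $g$ for the length of a gap and $\sum_g$ for a sum over all gaps of all UEs. The *jitter* with respect to an integer period $P$ is
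$$D_P=\frac1P\sum_g|g-P|.$$
Counting gives
$$\sum_g1\le AK+n,\qquad \sum_gg=n(K+1),\qquad \sum_gg(g-1)=2\sum_{k,i}\tau_k^i. \tag{2}$$
For $P=n/A$, these relations imply
$$\sum_g(g-P)^2\le2\sum_{k,i}\tau_k^i-nK(P-1)+n(P-1)^2, \tag{3}$$
with equality when there are exactly $AK+n$ gaps.

### C. Problem Formulation

A protocol *succeeds in $K$ rounds* if it uses schedules of length at most $K$ and returns an $\epsilon$-FOSP on every instance satisfying Assumption 1, in every dimension. The query budget $Q$ may be any finite number independent of $d$.

Let $K^*_{\max}(S)$ and $K^*_{\rm mean}(\nu)$ be the least such $K$ when every schedule used must satisfy (C1) and (C2), respectively. Our goal is to determine these two quantities.

## IV. Convergence Analysis

### A. Preliminaries

We reduce optimization to a game about schedules.

**Definition 2.** A *strategy of depth $J$* plays $J$ steps. At step $j$, given the earlier responses, it names $M$ disjoint groups of $h\ge1$ UEs each, where $M\ge4$ is even. A *response* is any subset $U_j$ of their union with $|U_j|\ge M/2$. The *cost* of the strategy is the largest value of $n/(h\sqrt M)$ that it uses.

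A schedule *beats* the strategy if there are a play $U_1,\dots,U_J$ and rounds $0=k_0<k_1<\dots<k_J\le K$ such that every member of $U_j$ is scheduled in some round of $[k_{j-1},k_j]$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let a strategy have depth $J\ge1$ and cost at most $\Lambda$, and let $T\ge C_0J\Lambda\log n$. Then every successful protocol uses, on some instance and with positive probability, a schedule that beats the strategy.*

*Proof.* See the Appendix. ∎

### B. Analysis of the Lower Bound

Fix an integer $2\le m\le n/4$. For a response $U_j$ of size at least $m$, let $U_j'$ be its $m$ smallest members. A *predictor* maps the earlier responses to a set of at most $n/4$ UEs. Its loss at step $j$ is the fraction of $U_j'$ outside that set.

**Lemma 2.** *Let $\mathcal E$ be a finite nonempty set of predictors. For every $J$, there is a strategy of depth $J$, with $M=2m$ and cost at most $6\sqrt m$, such that in every play each predictor has total loss at least $0.4J-\log_2|\mathcal E|$.*

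*Proof.* Following [14], give a predictor weight $2^{-x}$ when its loss so far is $x$. Fewer than $n/2$ UEs are predicted by more than half of the total weight. From the other UEs, form $2m$ groups of size $\lfloor n/(4m)\rfloor\ge n/(8m)$. The cost is at most $8m/\sqrt{2m}\le6\sqrt m$.

Every response causes a weighted mean loss of at least $1/2$. Since $2^{-x}\le1-x/2$ on $[0,1]$, each step multiplies the total weight by at most $3/4$. Every final weight is therefore at most $(3/4)^J|\mathcal E|$. ∎

The next lemma shows that beating a suitable strategy requires either many rounds or much jitter.

**Lemma 3.** *For every $J$, there is a strategy of depth $J$ and cost at most $6\sqrt m$ such that any schedule that beats it satisfies*
$$J\le C\Big(\frac KP+\frac{D_P+n}{m}\Big) \tag{4}$$
*for every integer $P$ with $128\le P\le2n/A$.*

*Proof.* Put $b=\lceil32n/m\rceil$. Divide the game into stages of $100b$ steps, the last possibly incomplete, and number the steps from $1$ within each stage.

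Take one predictor for each integer sequence $0=t_0\le t_1\le\dots\le t_{100b}\le b$. At step $j$ it names
$$\bigcup\{U'_{j'}:\ j'<j,\ t_{j'-1}=t_{j'},\ t_{j'}\equiv t_j \pmod{128}\},$$
or the empty set if this union has more than $n/4$ members. There are $\binom{101b}{b}\le2^{9b}$ predictors. Apply Lemma 2 afresh in each stage. Every predictor then loses at least $31b$ in every complete stage.

Now fix a schedule that beats this strategy. Give round $k$ the *block* number $\lfloor128k/P\rfloor$, and call its residue modulo $128$ the *color* of $k$. Let a complete stage occupy the rounds $I=[k',k'']$. Each step satisfies $2A(k_j-k_{j-1})\ge A(k_j-k_{j-1}+1)\ge m$, so $k''-k'\ge 50bm/A\ge4P$.

Call a UE *steady* if its gaps that meet $I$, taken as closed intervals, satisfy $\sum|g-P|\le P/128$. We claim that at least one of the following holds:

1. The block number increases by more than $b$ over $I$.
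2. More than $n/8$ UEs are not steady.

Suppose that neither holds. Let $V_q$ be the set of UEs scheduled in a round of $I$ with color $q$. A steady UE is scheduled in $(k',k'+2P]$. The difference of any two of its rounds in $I$ is within $P/128$ of a multiple of $P$, so their colors differ by at most one modulo $128$.

At most $2(3P/128+1)\le P/16$ rounds of $(k',k'+2P]$ have color $q-1$, $q$ or $q+1$. Hence $V_q$ contains at most $AP/16\le n/8$ steady UEs, and $|V_q|\le n/4$.

Consider the predictor for which $t_j$ is the block number of $k_j$ minus that of $k'$. It loses at most $b$ on the steps with $t_{j-1}\ne t_j$. On every other step, $U_j'\subseteq V_q$, where $q$ is the color of $k_j$. Its unions therefore never exceed $n/4$ members, and on these steps it misses each UE at most once per color. Its total loss is at most $b+128(n/4)/m\le2b$. This contradiction proves the claim.

At most $128K/(Pb)$ stages are of the first kind. A gap of length $g$ meets at most $2+\lfloor g/(4P)\rfloor$ complete stages, and
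$$\big(2+\lfloor g/(4P)\rfloor\big)\min\{|g-P|,P\}\le2|g-P|.$$
So there are at most $256D_P$ pairs consisting of a stage and a UE that is not steady in it. At most $2048D_P/n$ stages are therefore of the second kind. Adding the incomplete stage and multiplying by $100b$ gives (4). ∎

**Theorem 2.** *Under Assumption 1, the following bounds hold.*

*(a) If $T\ge Cn\log n$, then $K^*_{\max}(S)\ge c\,\Phi(AS-n)/\log n$.*

*(b) If $A$ divides $n$ and $T\ge Cn^2\log n$, then $K^*_{\rm mean}(\nu)\ge c\,\Phi(\min\{n\nu,\sqrt{nA\nu}\})/\log n$.*

*Proof.* Apply Theorem 1 to the strategy of Lemma 3 with
$$J=\Big\lfloor \frac{T}{6C_0\sqrt m\log n}\Big\rfloor.$$
Some schedule used by the protocol beats this strategy, and its length satisfies $K\ge J$. Taking $m=2$ gives the lower bound $cT/\log n$. This supplies the first term of $\Phi$ and settles the case $n/A<128$.

Now let $n/A\ge128$, and let $s$ denote the argument of $\Phi$. Put $\bar s=\min\{s,n\}$, and put $Y=n$ in (a) and $Y=n^2$ in (b). We show that, for a suitable $P$,
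$$D_P\le C\big((1+\bar s)K/P+Y\big). \tag{5}$$

If $s>n$, take $P=\lceil n/A\rceil$. Then (2) gives $D_P\le n(K+1)/P+AK+n$, which implies (5).

If $s\le n$ in (a), take $P=S\le2n/A$. Every gap has length at most $S$, so
$$D_P\le AK+n-n(K+1)/S\le sK/P+n.$$

If $s\le n$ in (b), take $P=n/A$ and write $\kappa=K/P$. By (3), $\sum_g(g-P)^2\le2nK\nu+nP^2$. Since each $g-P$ is an integer, $D_P\le2n\nu\kappa+n^2$. The Cauchy–Schwarz inequality also gives
$$D_P\le\sqrt{n(\kappa+1)(2A\nu\kappa+n)}\le(\kappa+1)\big(\sqrt{2nA\nu}+1\big)+n^2.$$
These two bounds imply (5).

Finally, take $m=\max\{2,\lfloor\bar s/4\rfloor\}$. Then (4) and (5) yield $J\le C(K/P+Y/m)$. The hypothesis on $T$ makes the second term at most $J/2$. Hence
$$K\ge cPJ\ge \frac{c\,nT}{A\sqrt{1+\bar s}\,\log n}. \qquad ∎$$

Jitter alone does not suffice if the schedule has a short description.

**Theorem 3.** *Suppose a successful protocol uses only prefixes of schedules from a fixed family of at most $2^B$ infinite schedules. If $T\ge C(B+1)\log n$, then it needs at least $c\,nT/(A\log n)$ rounds.*

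*Proof.* Take $m=2$, $b=\lfloor cT/\log n\rfloor\ge B+1$ and $J=100b$, with $c$ small enough for Theorem 1 to apply. If $A>n/4$, the bound $K\ge J$ suffices.

Otherwise, divide the rounds $0,1,\dots$ into blocks of length $\lfloor n/(4A)\rfloor$, numbered from $0$. Take one predictor for each schedule in the family and each sequence $0\le t_1\le\dots\le t_J\le b$. At step $j$ it names the UEs that its schedule serves in block $t_j$. There are at most $2^{10b}$ predictors, so Lemma 2 makes each of them lose at least $30b$.

Suppose a schedule in the family beats this strategy by the end of block $b$. The predictor with that schedule and the true block numbers loses only when $k_{j-1}$ and $k_j$ lie in different blocks. This happens at most $b$ times, a contradiction. Thus $K\ge b\lfloor n/(4A)\rfloor$. ∎

Theorem 3 covers any fixed generator with a $B$-bit seed. With $B=nP+1$, it covers all schedules of period at most $P$, with equal or unequal participation frequencies.

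## V. UE Scheduling Policies

### A. Scheduling under Maximum Staleness

Under (C1), it is enough to keep a fixed timetable and sample in its spare slots.

**Theorem 4.** *Under Assumption 1, if $T\ge n$, then $K^*_{\max}(S)\le C\,\Phi(AS-n)$.*

*Proof.* Let $s=AS-n$. If $s=0$, run Algorithm 1 with $\ell=1$ on a round-robin schedule.

Otherwise, put $S'=\min\{S,\lceil2n/A\rceil\}$, $s'=AS'-n\ge\min\{s,n\}$ and $\ell=\lfloor\sqrt{\min\{s,n\}}\rfloor$. Repeat a timetable of $S'$ rounds that reserves one slot for each UE and spreads the $s'$ spare slots as evenly as possible. This satisfies (C1).

A full gradient takes $S'$ rounds. Each batch starts in a new round and uses the next $\ell$ spare slots. The rounds that it occupies contain at most $\ell+s'/S'$ spare slots, so the rounds occupied by the batches of one frame contain at most $s'(1+\ell/S')$. Any $S'$ consecutive rounds contain $s'$ spare slots, so these batches take at most $2S'+\ell$ rounds.

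The total is at most $\lceil8T/\ell\rceil(3S'+\ell)\le C\Phi(s)$, and Lemma 1 gives the accuracy. ∎

### B. Scheduling under Mean Staleness

Under (C2), it is cheaper to draw the samples in advance and move each sampled UE gradually toward its slot. The following device is a systolic priority queue [16].

**Lemma 4.** *For every sequence of UEs $i_1,i_2,\dots$, there are orderings $\pi_1,\pi_2,\dots$ of all UEs such that $i_t$ is first in $\pi_t$, and each UE moves by at most two positions from $\pi_t$ to $\pi_{t+1}$.*

*Proof.* The key of a UE is the index of its next occurrence, or $\infty$ if there is none. Start in sorted order. We maintain that each odd position holds a smallest key of the suffix that starts there.

After serving the first UE, update its key. Sort the pairs of positions $(2,3),(4,5),\dots$. Each even position now holds a smallest key of its suffix. Then sort the pairs $(1,2),(3,4),\dots$, which restores the invariant. ∎

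**Theorem 5.** *Under Assumption 1, if $A\le\sqrt n$ divides $n$ and $T\ge n^2$, then*
$$K^*_{\rm mean}(\nu)\le C\,\Phi\big(\min\{n\nu,\sqrt{nA\nu}\}\big).$$

*Proof.* Let $P=n/A$ and $\bar s=\min\{n\nu,\sqrt{nA\nu},n\}$. Let $C_1\ge4$ be a large absolute constant. If $\bar s<C_1$, use round robin with $\ell=1$. Otherwise, put $\ell=\lfloor\sqrt{\bar s/C_1}\rfloor$ and $R=\ell^2$.

*The policy.* We build $Y=2\lceil8T/\ell\rceil$ lists of UEs, called passes. Draw $R$ independent uniform requests per pass. A request is a *repeat* if its UE was already requested in that pass. The expected number of repeats is at most $YR^2/(2n)$. Condition on there being at most $YR^2/n$, an event of probability at least $1/2$.

Apply Lemma 4 to the whole request sequence, and give each pass the ordering at its first request. The UEs requested in a pass lie in the first $2R$ positions of its ordering. Between consecutive passes, each UE moves by at most $2R$ positions.

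Split the requests of a pass into $\ell$ batches of size $\ell$. Put batch $t$ in the $\ell$ list positions that end at $t(\ell+A)$. These positions exist because $\ell(\ell+A)\le n$. Fill the other positions with the unrequested UEs, following the ordering of the pass. The list has length $n$ plus its number of repeats.

Concatenate the lists, cut them into rounds of $A$ entries, and pad the last round arbitrarily. Then $YP\le K\le2YP$.

Odd passes collect the full gradients of Algorithm 1, and the first $\ell-1$ batches of even passes supply its samples. At least $A$ entries separate successive dependent operations, so each starts in a later round than the one in which its predecessor ends. Conditioning at most doubles the bound of Lemma 1, so the output is an $\epsilon$-FOSP.

*The staleness.* Count two entries of one UE in the same round as a gap of length zero. Then (3) is an equality, and it suffices to prove $X:=\sum_g(g-P)^2\le2nK\nu$. There are four kinds of gaps.

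- Suppose a UE is unrequested in two consecutive passes. Its entries are $n+\vartheta$ positions apart, with $|\vartheta|\le5R$. If $5R\ge A$, these gaps contribute $O(nR^2/A^2)$ per pass. If $5R<A$, only entries within $5R$ of a round boundary contribute, each at most $1$. This gives $O(RP)$ per pass.
- At most $2R$ other gaps join two consecutive passes. Each has $|g-P|=O(R/A+\ell)$. Since $R\le n$ and $A^2\le n$, they contribute $O(nR^2/A^2)$ per pass.
- Each repeat creates a gap that contributes at most $P^2$. Their total is at most $YnR^2/A^2$.
- The $O(n)$ gaps at the two ends of the schedule contribute $O(nP^2)$.

Therefore
$$\frac{X}{2nK}\le C\Big(\frac Rn+\frac{R^2}{nA}+\frac PY\Big).$$
Since $T\ge n^2$, we have $P/Y\le R/n$. The right side is thus at most $C\nu/C_1$, which is at most $\nu$ for large $C_1$. ∎

### C. Comparison of the Two Constraints

**Corollary 1.** *Let Assumption 1 hold, let $A\le\sqrt n$ divide $n$, and let $T\ge Cn^2\log n$. Up to a factor $O(\log n)$, the optimal numbers of rounds are as follows.*

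| Requirement | Range | Rounds |
|---|---|---|
| $S=n/A$, or $\nu=0$ | | $nT/A$ |
| $S=(1+\delta)n/A$ | $1/n\le\delta\le1$ | $\delta^{-1/2}\sqrt n\,T/A$ |
| $\nu=\delta n/A$ | $(A/n)^2\le\delta\le1$ | $\delta^{-1/4}\sqrt n\,T/A$ |
| $S\ge2n/A$, or $\nu\ge n/A$ | | $\sqrt n\,T/A$ |

*Proof.* Substitute into Theorems 2, 4 and 5. ∎

## VI. Conclusions

We have determined, up to a logarithm and at high accuracy, the worst-case cost of maximum and mean staleness constraints in smooth non-convex PFL. The result for mean staleness is tight when $A\le\sqrt n$ divides $n$. Schedules near the minimum staleness are predictable, and fixed losses can exploit this even when the order is secret. Doubling the smallest feasible threshold removes the loss, up to the logarithm.

The hard instances have very large dimension, and we impose no bound on their heterogeneity or on the Lipschitz constant of their Hessians. Such bounds may permit faster training. The cases of noisy derivatives and moderate accuracy also remain open, as does the removal of the factor $\log n$.

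## Appendix: Proof of Theorem 1

We first build losses whose gradients stay in the subspace that the UEs have discovered. We then make this property robust to small perturbations, account for the adaptation step, and hide the subspaces by a random rotation.

### A. Construction of the Losses

We construct a finite rooted tree of depth $J$. Each node $v$ carries a history of responses. If its depth is less than $J$, the strategy assigns it $M=M_v$ groups of size $h=h_v$, and we attach *registers* to it.

A register is a Euclidean space with one coordinate for each of its *labels*. Each label has a set of UEs, called its *crew*.

**Relays.** Put $t_*=\lceil\log_2n\rceil+1$. Each group has registers numbered $0,\dots,t_*$. Their labels are the members of the group, and label $i$ has crew $\{i\}$. Register $t$ has the inner product
$$\langle y,y'\rangle_t=\sum_iy_iy_i'+\rho_t\Big(\sum_iy_i\Big)\Big(\sum_iy_i'\Big),$$
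where $\rho_t=2^{-t}$ for $t<t_*$ and $\rho_{t_*}=0$. Thus
$$\|y\|_{t+1}\le\|y\|_t\le\sqrt2\,\|y\|_{t+1}. \tag{6}$$
Register $0$ is the *input* register of the group. There, an average of coordinate vectors has norm at least one. The relay gradually makes these vectors orthogonal.

**Gates.** By [15], there is a sorting network on $M$ wires with $O(M\log M)$ comparators. On Boolean inputs, each comparator returns the OR and the AND of two wires. Attach the last relay register of each group to one input wire. For each comparator, create two registers with the standard inner product:

- The labels of the OR register form the disjoint union of the two incoming label sets, with unchanged crews.
- The labels of the AND register are pairs of incoming labels. The crew of a pair is the union of the two crews.

For each $t>M/2$, one final wire equals $1$ exactly when at least $t$ inputs equal $1$. The registers on these $M/2$ wires are the *outputs*.

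By induction through the network, switching on the groups that meet a label's crew switches on that label's wire. Hence every output label has a crew that meets more than $M/2$ groups, and this crew is a legal response. Create one child of $v$ for each output label, with that response.

The number $N_v$ of registers at $v$ satisfies $2M_v\le N_v\le CM_v\log n$.

**Feasible set.** Let $V$ be the orthogonal sum of all registers and of one scalar coordinate $x_v$ per node. Write $y_r$ for the vector in register $r$, and put $a_v=x_v/\sqrt{N_v}$. Let $\mathcal C\subset V$ be the compact convex set on which all coordinates are nonnegative and
$$\sum_{\operatorname{depth}(v)=j}x_v^2\le1\ \text{ for each } j,\qquad \|y_r\|\le a_v\ \text{ for each register } r \text{ of each node } v.$$

**Signals.** Define the signal $\sigma$ at a point of $\mathcal C$ as follows. Here $y,y'$ denote the vectors in the incoming registers.

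| Location | Signal |
|---|---|
| Root | $1$ |
| Any other node | The coordinate of its label in its parent's output register |
| Input register of $v$ | $a_v\mathbf 1/h_v$ |
| Later relay register | $y$ |
| OR register | $y\oplus y'$ |
| AND register of $v$ | $y\otimes y'/a_v$, or $0$ if $a_v=0$ |

**Losses.** For $u=(x,y)\in\mathcal C$ and $w\in V$, let
$$p(u)=\sum_v\Big(\sigma_vx_v+\frac{x_v^2}2\Big)+\sum_{r\text{ not an input}}\langle\sigma_r,y_r\rangle,\qquad E(w)=\min_{u\in\mathcal C}\big\{8\|u-w\|^2-p(u)\big\}.$$
Define a self-adjoint operator $\mathbf B_i$ by
$$\tfrac12\langle w,\mathbf B_iw\rangle=\sum_v\frac n{h_v}\,a_v\,\langle\mathbf e_i,y_{r(v,i)}\rangle_0,\qquad w=(x,y).$$
The sum runs over the nodes at which $i$ belongs to a group. The register $r(v,i)$ is the input register of that group, and $\mathbf e_i$ is the coordinate vector of label $i$. Finally, set
$$\phi_i(w)=E(w)-\tfrac12\langle w,\mathbf B_iw\rangle,\qquad \phi=\frac1n\sum_i\phi_i,\qquad \mathbf B=\frac1n\sum_i\mathbf B_i.$$

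**Discovered subspaces.** Let $\Sigma$ be a set of pairs $(v,i)$. The root is *reachable*. A label at $v$ is *open* if $v$ is reachable and $(v,i)\in\Sigma$ for every $i$ in its crew. A child is reachable if its label is open.

Let $W_\Sigma$ be the span of the coordinate vectors of reachable nodes and open labels. All other coordinates are *hidden*. Call $\Sigma$ *$i$-closed* if it contains $(v,i)$ for every reachable $v$.

**Lemma 5.** *The losses have the following properties.*

*(a) Each $\phi_i$ is $26\Lambda$-smooth. Moreover, $\phi(0)\le0$, $\phi\ge-10J$, and $\langle\nabla\phi(w),w\rangle-\|w\|^2$ is bounded below.*

*(b) If $\Sigma$ is $i$-closed, then $\nabla\phi_i(W_\Sigma)\subseteq W_\Sigma$.*

*(c) If no node of depth $J$ is reachable, then $\|\nabla\phi\|\ge\gamma:=c/\sqrt{\log n}$ on $W_\Sigma$. We take $\gamma\le1$.*

*Proof of (a).* On the interior of $\mathcal C$, the second differential of an AND term $\langle y\otimes y',y''\rangle/a$ has absolute value at most
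$$5\,da^2+3\big(\|dy\|^2+\|dy'\|^2+\|dy''\|^2\big).$$
Each register occurs in at most three terms of $p$, of which at most two are AND terms. The other terms are bilinear with norm at most one. Since $N_v\,da_v^2=dx_v^2$, the Hessian of $p$ has norm at most $7$. So $\nabla p$ extends to a $7$-Lipschitz map on $\mathcal C$. The gradient of an AND term vanishes when $a_v=0$.

The minimizer $u(w)$ in the definition of $E$ is therefore unique. It is the fixed point of the $\frac12$-contraction
$$u\mapsto\operatorname{Proj}_{\mathcal C}\big(w+\nabla p(u)/16\big). \tag{7}$$
Thus $u(\cdot)$ is $2$-Lipschitz, and $\nabla E(w)=16(w-u(w))$ is $48$-Lipschitz.

Different nodes contribute to $\mathbf B_i$ on orthogonal subspaces. Hence $\|\mathbf B_i\|\le\sqrt2\Lambda$. Likewise $\|\mathbf B\|\le\max_v\sqrt{2M_v/N_v}\le1$, because $1\le\|\mathbf 1/h\|_0^2\le2$. Since $hM\le n$ implies $\Lambda\ge2$, the smoothness bound follows.

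Taking $u=0$ gives $\phi(0)\le0$. On $\mathcal C$ we have $\|u\|^2\le2J+1$ and $p(u)\le1+(J+1)/2+J+\sqrt2J$. Since $\frac12\|w\|^2\le\|u\|^2+\|w-u\|^2$, it follows that $\phi\ge-10J$. Finally, $\langle\nabla\phi(w),w\rangle\ge15\|w\|^2-16\sqrt{2J+1}\,\|w\|$.

*Proof of (b).* We first show, for every $\Sigma$, that
$$w\in W_\Sigma\ \Longrightarrow\ u(w)\in W_\Sigma. \tag{8}$$

Let $u\in\mathcal C\cap W_\Sigma$. Every hidden coordinate of $\nabla p(u)$ is nonpositive, for the following reasons. Signals are supported on open labels and reachable nodes. An open gate label has only open constituents, and a reachable child has an open label. Thus gates and children contribute nothing to hidden labels of the registers that feed them. At an unreachable node, $x_v$, $\sigma_v$ and all registers vanish. The only remaining contribution is the gradient of $\langle y_t,y_{t+1}\rangle_{t+1}$ in relay register $t$, which equals
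$$y_{t+1}-\frac{\rho_t-\rho_{t+1}}{1+h\rho_t}\Big(\sum_iy_{t+1,i}\Big)\mathbf 1.$$
Its hidden coordinates are nonpositive.

Next, $\operatorname{Proj}_{\mathcal C}$ maps every vector with nonpositive hidden coordinates into $W_\Sigma$. With the optimal $x$ fixed, the projection in each register is a nonnegative multiple of the projection $y$ of the given register vector $z$ onto the nonnegative cone. Write $e=y-z$. The optimality conditions are
$$e_i+\rho\sum_ke_k\ge0,\quad\text{with equality whenever } y_i>0,$$
where $\rho=0$ in a gate register. Summing them gives $\sum_ke_k\ge0$. Hence $y_i>0$ implies $z_i\ge y_i>0$, so hidden labels receive zero. All registers of an unreachable node then vanish, and setting its $x_v$ to zero is optimal.

Iterating (7) from $u=0$ proves (8). If $\Sigma$ is $i$-closed, the definition of $\mathbf B_i$ also gives $\mathbf B_iW_\Sigma\subseteq W_\Sigma$. This proves (b).

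*Proof of (c).* Let $w\in W_\Sigma$, $u=u(w)$, $\xi=\nabla\phi(w)$ and $\mathbf R=\sum_{k\ge0}(\mathbf B/16)^k$. From $\xi=16(w-u)-\mathbf Bw$ we obtain
$$16(w-u)=\mathbf R\xi+\mathbf B\mathbf Ru.$$
Let $z$ be a feasible direction at $u$ with nonnegative coordinates. Optimality of $u$ gives
$$\langle\mathbf R\xi+\mathbf B\mathbf Ru+\nabla p(u),z\rangle\le0.$$
The operator $\mathbf B$ preserves nonnegativity, and nonnegative vectors have nonnegative inner products. Therefore
$$\tfrac{16}{15}\|\xi\|\,\|z\|\ge\langle\mathbf Bu+\nabla p(u),z\rangle\ge\langle\sigma,z\rangle. \tag{9}$$
In the last inequality, $\mathbf Bu$ supplies the input signals. The only negative terms in the directional derivative come from the denominators of AND terms. At node $v$ they total at least $-x_vz_v$, which the term $x_v^2/2$ offsets.

Call a depth or a register *full* if its norm constraint is tight at $u$. Let $z$ equal $\sigma$ on the nodes of depths that are not full and on the registers that are not full, and zero elsewhere. This direction is feasible, so (9) gives $\|\xi\|\ge\frac{15}{16}\|z\|$.

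By (8), depth $J$ is not full. Let $j$ be the first depth that is not full. If $j=0$, then $\|z\|\ge1$. Otherwise, consider a node $v$ of depth $j-1$. Call one of its registers *faulty* if it is not full and is one of the following:

- an input register;
- a relay register with a full predecessor;
- an OR register with a full incoming register;
- an AND register with two full incoming registers.

By (6), each faulty register contributes at least $a_v^2/2$ to $\|z\|^2$. Each full output contributes $a_v^2$ through the children of $v$.

Apart from faults, neither a relay nor a comparator increases the number of wires that are not full. The numbers of faulty registers and of full outputs therefore sum to at least $M_v/2$. Since depth $j-1$ is full,
$$\|z\|^2\ge\sum_{\operatorname{depth}(v)=j-1}\frac{M_v}{4N_v}x_v^2\ge\frac c{\log n}. \qquad ∎$$

### B. Flattening near Invariant Subspaces

Write $P_W$ for the orthogonal projection onto $W$. Call $\phi$ *flat near $W$* if $\phi=\phi\circ P_W$ within some positive distance of $W$.

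**Lemma 6.** *Let $\phi$ be $L_1$-smooth on $V$. Let $\mathcal W$ be a finite family of subspaces with $\nabla\phi(W)\subseteq W$. For every $\eta>0$, there is a $C^\infty$, $2L_1$-smooth function $\tilde\phi$ that is flat near every $W\in\mathcal W$ and satisfies $|\tilde\phi-\phi|\le\eta$ and $\|\nabla\tilde\phi-\nabla\phi\|\le\eta$.*

*Proof.* Close $\mathcal W$ under intersections, and process its members in order of nondecreasing dimension. We keep every member invariant under the gradient.

Let $\psi$ be the current function, $L_2$ its smoothness constant, and $W$ the next subspace. Put $r(x)=\operatorname{dist}(x,W)$ and $H=\psi-\psi\circ P_W$. Invariance gives $\nabla H(x)=\nabla\psi(x)-\nabla\psi(P_Wx)$. Hence $\|\nabla H\|\le L_2r$ and $|H|\le L_2r^2/2$.

For any $\delta,\vartheta>0$, there is a smooth $\zeta:[0,\infty)\to[0,1]$ that vanishes near $0$, equals $1$ on $[\delta,\infty)$, and satisfies $|r\zeta'(r)|\le\vartheta$ and $|r^2\zeta''(r)|\le\vartheta$. A slowly varying function of $\log r$ has these properties. Set
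$$\psi^+=\psi\circ P_W+\zeta(r)H.$$
This function is flat near $W$. Almost everywhere, its Hessian is a convex combination of the Hessians of $\psi$ and $\psi\circ P_W$, plus a term of norm at most $3\vartheta L_2$. Its value and gradient converge uniformly to those of $\psi$ as $\delta\to0$.

Let $W'\in\mathcal W$. If $W\subseteq W'$ and $x\in W'$, then $\nabla\psi^+(x)$ is a linear combination of $\nabla\psi(x)$, $\nabla\psi(P_Wx)$ and $x-P_Wx$. All three lie in $W'$.

Otherwise, $W_0=W\cap W'$ has smaller dimension than $W$, so $\psi$ is already flat near $W_0$. For small $\delta$, any $x$ within $\delta$ of both $W$ and $W'$ lies in that flat neighborhood, and so does $P_Wx$. Since $P_{W_0}P_W=P_{W_0}$, we get $H(x)=0$. Thus $\psi^+=\psi$ within distance $\delta$ of $W'$. This preserves the invariance of $W'$ and all flatness established earlier.

Choose $\vartheta$ with $(1+3\vartheta)^{|\mathcal W|}\le2$, and choose each $\delta$ sufficiently small. Finally, convolve with a smooth probability density of sufficiently small support. This preserves the smoothness constant, and it preserves flatness with a smaller radius. ∎

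### C. Accounting for the Adaptation Step

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

**Lemma 7.** *There is an absolute constant $c_1>0$ with the following property. Let $0<\alpha\le1/L$. Let $G_1,\dots,G_n$ be $C^\infty$ and $c_1L$-smooth on $\mathbb R^d$, with mean $G$, and suppose each equals $\mu\|x\|^2/2$ for $\|x\|\ge\varrho$, where $\mu\ge0$. Then there are losses $f_i$ on $\mathbb R^{d+1}$ such that $f_i$ and $F_i$ are $L$-smooth, $F(0)-\inf F\le G(0)-\inf G$, and*
$$\|\nabla F(x,z)\|\ge\min\{2\sqrt\epsilon,\ \tfrac12\|\nabla G(\theta(x))\|\}.$$
*The map $\theta$ depends only on $\alpha,\mu,\varrho$. A query to $f_i$ can be answered from one query to $G_i$.*

*Proof.* Put $L'=c_1L$ and $\kappa=1-\alpha L'$. Define
$$\Psi(x)=\Big(1-\chi\Big(\frac{\|x\|}{4\varrho}\Big)\Big)\frac{\mu\|x\|^2}2,\qquad \tilde G_i=G_i-\Psi,\qquad \theta(x)=x-\alpha\nabla\Psi(x).$$
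Both $\Psi$ and $\tilde G_i$ are $CL'$-smooth, and $\tilde G_i$ is supported in the ball of radius $8\varrho$. Outside the ball of radius $\varrho$, their third derivatives are at most $CL'/\varrho$, and these derivatives vanish beyond radius $8\varrho$.

Choose numbers $\varsigma_i$ with $1\le|\varsigma_i|\le2$ and $\sum_i\varsigma_i=0$. For large $Z$, set
$$f_i(x,z)=\omega_i(z)+\psi_i(z)\tilde G_i(x)+\Psi(x),$$
$$\omega_i(z)=\frac{L'z^2}2+\frac{\varsigma_iZz}\alpha,\qquad \psi_i(z)=\chi\big(8|z/Z+\varsigma_i|\big).$$
Write $z_i=\kappa z-\varsigma_iZ$. The adaptation step sends $(x,z)$ to
$$\big(\theta(x)-\alpha\psi_i(z)\nabla\tilde G_i(x),\ \ z_i-\alpha\psi_i'(z)\tilde G_i(x)\big).$$
For small $c_1$ and large $Z$, the old and new last coordinates cannot both lie in the support of $\psi_i$. Consequently,
$$\begin{aligned}F_i(x,z)={}&\omega_i(z_i)+\chi(8\kappa|z|/Z)\,\tilde G_i(\theta(x))+\Psi\big(\theta(x)-\alpha\psi_i(z)\nabla\tilde G_i(x)\big)\\&-\alpha\omega_i'(z_i)\psi_i'(z)\tilde G_i(x)+\tfrac{L'}2\big(\alpha\psi_i'(z)\tilde G_i(x)\big)^2.\end{aligned}$$

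The third term vanishes for $\|x\|\le\varrho$, so no third derivative of $G_i$ inside that ball enters $\nabla^2F_i$. The coefficient $\alpha\omega_i'(z_i)\psi_i'(z)$ is a function of $z/Z$ that is bounded, together with its first two derivatives, by an absolute constant.

For large $Z$, each of the last four terms therefore has Hessian in $x$ of norm at most $CL'$. Their first and second derivatives that involve $z$ are $O(1/Z)$, uniformly in $(x,z)$ and in the choice of the $G_i$. Hence $F_i$, and likewise $f_i$, is $L$-smooth when $c_1$ is small and $Z$ is large.

The mean of $\omega_i(z_i)$ is $L'\kappa^2z^2/2$ plus a constant. For $|z|\ge Z/8$, it follows that $F(x,z)\ge F(0)$ and $|\partial_zF|\ge2\sqrt\epsilon$ when $Z$ is large. For $|z|\le Z/8$,
$$F(x,z)=G(\theta(x))+L'\kappa^2z^2/2+\text{const}.$$
Since $\theta(0)=0$ and $\|I-D\theta\|\le1/2$, the remaining claims follow. ∎

### D. Hiding the Subspaces

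**The instance.** Apply Lemma 6 to each $\phi_i$, with $\eta=\gamma/4$ and the family of all $W_\Sigma$ for which $\Sigma$ is $i$-closed. Let $\tilde\phi$ be the mean of the resulting functions $\tilde\phi_i$. Choose a common flatness radius $\delta\le\gamma/(104\Lambda)$. By Lemma 5(a), $\langle\nabla\tilde\phi(x),x\rangle\ge-C_*$ for some finite $C_*\ge0$.

Let $O:V\to\mathbb R^d$ be a uniformly random linear isometry. Define
$$G_i(w)=\chi\Big(\frac{\|w\|}\varrho\Big)\tilde\phi_i(O^\top w)+\Big(1-\chi\Big(\frac{2\|w\|}\varrho\Big)\Big)\frac{\mu\|w\|^2}2.$$
Take $\varrho\ge\max\{1,8C_*/\gamma\}$ so large that $|\tilde\phi_i(0)|\le\varrho^2$ and $\|\nabla\tilde\phi_i(0)\|\le\varrho$. The first term is then $C\Lambda$-smooth, with gradient norm at most $C\Lambda\varrho$.

Let $\mu$ be a sufficiently large absolute multiple of $\Lambda$. Then each $G_i$ is $C\Lambda$-smooth and equals $\mu\|w\|^2/2$ outside radius $2\varrho$. Their mean $G$ satisfies $G(0)-\inf G\le11J$, and $\|\nabla G(w)\|\ge1$ for $\|w\|\ge\varrho$.

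For $\|w\|\le\varrho$ and $x=O^\top w$, we have $\nabla G(w)=O\nabla\tilde\phi(x)+t\,w/\|w\|$. Here $t\ge0$, and the last term is absent for $\|w\|\le\varrho/2$. Taking the radial component gives $t\le\|\nabla G(w)\|+2C_*/\varrho$. Thus
$$\|\nabla\tilde\phi(x)\|\le2\|\nabla G(w)\|+\gamma/4.$$
By Lemma 5(c), if no node of depth $J$ is reachable under $\Sigma$, then
$$\|w\|\ge\varrho\ \text{ or }\ \operatorname{dist}(O^\top w,W_\Sigma)\le\delta\quad\Longrightarrow\quad\|\nabla G(w)\|\ge\gamma/8. \tag{10}$$

**What a protocol can discover.** Consider a protocol that queries the $G_i$, and fix a schedule of length $K$. Put $\Sigma_0=\varnothing$. Let $\Sigma_k^i$ be the smallest $i$-closed superset of $\Sigma_{k-1}$, and let
$$\Sigma_k=\Sigma_{k-1}\cup\bigcup_{i\in\mathcal A_k}\Sigma_k^i.$$

In an *ideal run*, answer the queries of UE $i$ in round $k$ with $\tilde\phi_i\circ P_W$ in place of $\tilde\phi_i$, where $W=W_{\Sigma_k^i}$. By induction, these queries depend on $O$ only through its restriction to $W$. The same holds for the output, with $W=W_{\Sigma_K}$.

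Given that restriction, $O$ maps $W^\perp$ uniformly into the orthogonal complement of $OW$. Every such query or output $w$ with $\|w\|\le2\varrho$ therefore satisfies, conditionally on the restriction and the shared randomness,
$$\mathbb E\big[\operatorname{dist}(O^\top w,W)^2\big]\le\frac{4\varrho^2\dim V}{d-\dim V}.$$
The numbers of queries and of possible schedules are bounded independently of $d$. For large $d$, Markov's inequality and a union bound show that, with probability at least $1/2$, all these distances are less than $\delta$ *for every schedule simultaneously*.

On this event, flatness makes the true and ideal runs agree, including all derivatives returned. Queries outside radius $2\varrho$ agree in any case. By (10), whichever schedule is chosen, either a node of depth $J$ is reachable under $\Sigma_K$ or the output has $\|\nabla G\|\ge\gamma/8$.

**Reaching depth $J$ beats the strategy.** Let $v_0,\dots,v_J$ be the path to a reachable node of depth $J$, with responses $U_1,\dots,U_J$. Let $k_j$ be the first $k$ for which $v_j$ is reachable under $\Sigma_k$. For each $i\in U_j$, the pair $(v_{j-1},i)$ is added in a round of $[k_{j-1},k_j]$ in which $i$ is scheduled.

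Suppose that $k_{j-1}=k_j=k$. Then $k\ge1$, and $v_{j-1}$ is reachable under both $\Sigma_k^i$ and $\Sigma_k^{i'}$ for two distinct members $i,i'$ of $U_j$. Reachability of a node requires a fixed set of pairs. So $v_{j-1}$ is reachable under $\Sigma_k^i\cap\Sigma_k^{i'}=\Sigma_{k-1}$, which contradicts the choice of $k_{j-1}$. Hence $k_0<\dots<k_J$, and the schedule beats the strategy.

**Scaling.** Rescale the arguments and values of the $G_i$ so that they are $c_1L$-smooth and the threshold $\gamma/8$ becomes $4\sqrt\epsilon$. The initial gap becomes at most $CJ\Lambda\epsilon/(L\gamma^2)$. This is at most $\Delta$ when $T\ge C_0J\Lambda\log n$.

If $\alpha=0$, take $f_i=G_i$. If $\alpha>0$, take the losses of Lemma 7. A protocol for those losses gives a protocol for the $G_i$, with the same schedule and the output $\theta(\hat x)$.

In either case Assumption 1 holds. If the protocol's schedule almost surely fails to beat the strategy on every instance, then $\|\nabla F(\hat w)\|^2\ge4\epsilon$ with probability at least $1/2$. Some fixed $O$ then gives $\mathbb E\|\nabla F(\hat w)\|^2\ge2\epsilon$, so the protocol does not succeed. ∎
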